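\documentclass[acmsmall,screen,review=false,nonacm]{acmart}
\usepackage{amsmath}

\newcommand{\bmax}{{b_{\max}}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\Ly}{\mathbb{V}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of Linear Convergence for Federated Learning with Adaptive Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Federated learning is often limited by the cost of uploading gradients. The Adaptive Quantized Gradient (AQG) method of Mao \textit{et al.} lets each client choose how many bits to send, and its main theorem states that a Lyapunov function and all quantization errors decay linearly for smooth, strongly convex losses. This paper gives a self-contained proof of about one page. A single error estimate covers skipped uploads and all precision levels, and it controls both the descent and the next quantization range. The theorem needs a correction: as printed it is false, because an old quantization error can silence a client forever. With the tacit hypotheses of the original proof made explicit, bounded staleness among them, we obtain both of its inequalities with the original constants and for a wider range of parameters. Without bounded staleness, the same proof gives linear convergence to accuracy $O(4^{-\bmax})$, where $\bmax$ is the largest bit number, and this order is optimal.
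\end{abstract}

\maketitle

\section{Introduction}

Federated learning (FL) trains one model on data that stay with many clients~\cite{FL}. Since the clients repeatedly upload high-dimensional gradients, much work has gone into making these messages shorter or rarer. Quantized methods such as QSGD~\cite{QSGD} shorten them, while lazy aggregation~\cite{LAG} omits those that have changed little. Sun \textit{et al.} combined the two ideas in the Lazily Aggregated Quantized (LAQ) gradient method~\cite{LAQ}. Mao \textit{et al.} then introduced AQG, in which a family of LAQ-type tests selects the bit number of each upload, and stated a linear convergence theorem for it~\cite[Theorem~1]{AQG}. Their argument takes several pages of estimates.

Short analyses exist for related methods. Richt\'arik \textit{et al.} treat error feedback and a simplified lazy rule through three point compressors~\cite{EF21,3PC}, and Makarenko \textit{et al.} extend this to several compression levels~\cite{AdaCGD}. However, that framework requires a client's error to contract whenever its gradient is unchanged, which fails for AQG (Section~\ref{sec:examples}). AQUILA~\cite{AQUILA} and A-LAQ~\cite{ALAQ} use different selection rules. We know of no argument for AQG itself other than that of its authors.

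This paper gives a short one. Two of its tools are borrowed: the descent inequality for inexact gradients, in the form of~\cite[Lemma~2]{PAGE} (see also~\cite[Lemma~2]{LAQ}), and a joint induction on the optimization error and the quantizer input~\cite{Magnusson,LAQ,AQG,Michelusi}. The Lyapunov function comes from~\cite{LAG,LAQ}. The simplification is a single bound on the error of each stored gradient, in which the accuracies of levels $b$ and $\bmax-b$ appear as a \emph{product}. The product is small even when one factor is not, so all levels can be treated together.

Section~\ref{sec:overview} describes the setting and the statement to be proved, and Section~\ref{sec:aqg} recalls the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:examples} shows why the printed statement must be corrected, and Section~\ref{sec:conclusion} concludes. The whole convergence proof is Appendix~\ref{app:proof}. All references to~\cite{AQG} are to its arXiv version.

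\textbf{Notation.} Table~\ref{tab:notation} collects the main symbols. An unmarked norm is Euclidean.

\begin{table}[h]
\small
\caption{Notations}
\label{tab:notation}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\hline\hline
$\vg_m^k$ & local gradient $\nabla f_m(\vth^k)$\\ \hline
$\vq_m^k$ & vector stored for client $m$ after the uploads of iteration $k$\\ \hline
$\ve_m^k$ & its error $\vq_m^k-\vg_m^k$\\ \hline
$\Delta_m^k,\ r_m^k$ & innovation $\vg_m^k-\vq_m^{k-1}$, and its norm\\ \hline
$\varepsilon_b(\vg_m^k)$ & error $Q_b(\vg_m^k)-\vg_m^k$ of $b$-bit quantization at iteration $k$\\ \hline
$t=t(m,k)$ & last iteration before $k$ at which client $m$ uploaded\\ \hline
$s_k$ & squared step $\nm{\vth^{k+1}-\vth^k}^2$\\ \hline
$F_k$ & residual $f(\vth^k)-f(\vth^*)$\\
\hline\hline
\end{tabular}
\end{table}

\section{System Overview and Motivations}
\label{sec:overview}

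\subsection{Federated Learning System}

A server and $M$ clients seek the minimizer $\vth^*$ of $f=\sum_{m=1}^M f_m$ on $\mathbb{R}^n$. The server holds an approximation $\vq_m^k$ of each local gradient. With stepsize $\alpha>0$, it sets
\begin{equation}
\vth^{k+1}=\vth^k-\alpha\sum_{m}\vq_m^k
=\vth^k-\alpha\big(\nabla f(\vth^k)+\ve^k\big),
\qquad \ve^k=\sum_m\ve_m^k .
\label{eq:update}
\end{equation}
The run starts at $k=1$, and $s_k=0$ for $k\le0$.

\subsection{Motivations}
\label{sec:motivations}

Theorem~1 of~\cite{AQG} asserts that for smooth and strongly convex $f$ there are constants $\sigma\in(0,1)$ and $P$ such that
\begin{equation}
\nm{\varepsilon_b(\vg_m^k)}_\infty^2\le P\tau_b^2\sigma^k\,\Ly(\vth^1),
\qquad
\Ly(\vth^{k+1})\le\sigma^k\,\Ly(\vth^1).
\label{eq:goal}
\end{equation}
Here $\tau_b$ is the granularity of level $b$, and $\Ly$ is defined in~\eqref{eq:V}. Besides the parameter conditions listed in its appendix, the original proof relies on four things that it does not establish:
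\begin{itemize}
\item[1)] each local gradient is Lipschitz;
\item[2)] the induction has a base case;
\item[3)] the $\ell_2$-norm of a quantization error obeys the bound for its $\ell_\infty$-norm;
\item[4)] the quantization errors of a client's last upload, however old, obey the current bound.
\end{itemize}
We assume the first, as LAQ does, state the initial condition, and keep track of the dimension. For the fourth, LAQ forces an upload after a fixed number of silent rounds. AQG omits that rule, and \eqref{eq:goal} can then fail. We therefore prove~\eqref{eq:goal} for runs with bounded staleness, and a truncated form of it for all runs.

\section{AQG: Adaptive Quantized Gradient}
\label{sec:aqg}

\subsection{Precision Selection Criterion}

Fix weights $\xi_1,\dots,\xi_D>0$ and put $H_k=\alpha^{-1}\sum_{d=1}^D\xi_ds_{k-d}$. For $1\le b\le\bmax$, \emph{test $b$} of client $m$ at iteration $k$ is the inequality
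\begin{equation}
\nm{Q_\bmax(\vg_m^k)-\vq_m^{k-1}}^2\ \ge\ \frac{H_k}{\alpha M^2}
+3\Big(\nm{\varepsilon_{\bmax-b+1}(\vg_m^{t})}^2+\nm{\varepsilon_{\bmax-b+1}(\vg_m^k)}^2\Big).
\label{eq:test}
\end{equation}
As in LAQ, the errors of $\vg_m^t$ are those computed at iteration $t=t(m,k)$. If test~$1$ fails, the client selects level $0$: it is silent and $\vq_m^k=\vq_m^{k-1}$. Otherwise it selects the largest $b$ whose test holds, and uploads $\vq_m^k=Q_b(\vg_m^k)$. We use only the following consequence:
\begin{equation}
\text{if level $b$ is selected, then $b=\bmax$ or test $b+1$ fails.}
\label{eq:rule}
\end{equation}

A run has \emph{staleness at most $T$} if $k-t(m,k)\le T$ for all $m$ and $k$. This can be enforced by requiring a $\bmax$-bit upload when $k-t=T$. Doing so preserves~\eqref{eq:rule}, so the analysis applies with or without such a requirement.

Until a client's first upload, $t=0$. The vector $\vq_m^0$ is either arbitrary, in which case $r_m^0$ and all $\varepsilon_b(\vg_m^0)$ are zero, or comes from a preliminary quantized upload counted as iteration~$0$.

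\subsection{Quantization Scheme}

To form $Q_b(\vg_m^k)$, each coordinate of $\Delta_m^k$ is rounded to the nearest point of a uniform grid with endpoints $\pm\nm{\Delta_m^k}_\infty$, and the result is added to $\vq_m^{k-1}$. Two grid sizes are mentioned in~\cite{AQG}, and we allow both. The \emph{even grid} has $2^b$ points and $\tau_b=1/(2^b-1)$. The \emph{odd grid} has $2^b-1$ points and $\tau_b=1/(2^b-2)$, except that for $b=1$ it is $\{0\}$ and $\tau_1=1$. The proof works for any quantizer with
\begin{equation}
\nm{\varepsilon_b(\vg_m^k)}_\infty\le\tau_b\,r_m^k,
\qquad
\nm{\varepsilon_b(\vg_m^k)}\le\eta_b\,r_m^k,
\qquad \eta_\bmax<1 .
\label{eq:quant}
\end{equation}
On the even grid we take $\eta_b=\sqrt n\,\tau_b$. The odd grid contains $0$, so there we take $\eta_b=\min\{1,\sqrt n\,\tau_b\}$.

Set $\eta_0=1$. Let $\mathbb{B}\subseteq\{0,\dots,\bmax\}$ contain $0$, $\bmax$ and all selected levels; the full set is always allowed. Define
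\begin{equation}
\gamma=\max_{b\in\mathbb{B}}\frac{\eta_b}{1-\eta_\bmax},
\qquad
\zeta=\max_{b\in\mathbb{B}}\frac{\eta_b\,\eta_{\bmax-b}}{1-\eta_\bmax}.
\label{eq:gz}
\end{equation}
Both grids have $\eta_b\le\sqrt n\,2^{1-b}$. Hence, once $\eta_\bmax\le1/4$,
\begin{equation}
\zeta\le\tfrac{16}{3}\,n\,2^{-\bmax},
\qquad \gamma^2\le2\ \text{ (odd grid)},
\qquad \gamma^2\le2n\ \text{ (even grid)}.
\label{eq:sizes}
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}

\textbf{Assumption 1.} \textit{$\nabla f$ is $L$-Lipschitz, and each $\nabla f_m$ is $\ell$-Lipschitz.}

For differentiable convex $f_m$, the first part implies the second with $\ell=L$, the value used in~\cite{AQG}. Indeed, a differentiable $h$ is convex with $L$-Lipschitz gradient exactly when $0\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac L2\nm{y-x}^2$ for all $x,y$~\cite[Theorem~2.1.5]{Nesterov}, and the nonnegative remainders of the $f_m$ add up to that of $f$.

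The Lyapunov function of~\cite{LAQ,AQG} is
\begin{equation}
\Ly(\vth^k)=F_k+S_k,
\qquad S_k=\sum_{d=1}^D\beta_ds_{k-d},
\qquad \beta_d=\frac1\alpha\sum_{j=d}^D\xi_j .
\label{eq:V}
\end{equation}
Our condition on the stepsize and the weights is
\begin{equation}
\alpha L+2\gamma^2\sum_{d=1}^D\xi_d\le1 .
\label{eq:step}
\end{equation}
It says that $w:=(1-\alpha L)/(2\alpha\beta_1)$ is at least $\gamma^2$. We work with $W_k=F_k+wS_k$. Since $\gamma\ge1$, we have $\Ly(\vth^k)\le W_k$, with equality at $k=1$.

\subsection{Error Guarantee}

\textbf{Lemma 1.} \textit{Whichever level client $m$ selects at iteration $k$,}
\begin{equation}
\alpha M^2\nm{\ve_m^k}^2\le\gamma^2H_k+3\alpha M^2\zeta^2\big((r_m^k)^2+(r_m^t)^2\big).
\label{eq:lemma1}
\end{equation}

The proof is in Appendix~\ref{app:l1}. The Lyapunov function absorbs the first term, and the second has a small coefficient by~\eqref{eq:sizes}.

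\subsection{Linear Convergence With Strongly-Convex Loss}

\textbf{Assumption 2.} \textit{$f$ is $\mu$-strongly convex or, more generally, $\nm{\nabla f(\vth)}^2\ge2\mu\,(f(\vth)-f(\vth^*))$ for all $\vth$, where $\mu>0$.}

\medskip\noindent
\textbf{Lemma 2.} \textit{Let $c=\min\{\alpha\mu,\ \min_d\xi_d/(2\alpha\beta_d)\}\in(0,\frac12]$. Under Assumptions 1 and 2 and~\eqref{eq:step},}
\begin{equation}
W_{k+1}\le(1-c)W_k+\tfrac12\big(\alpha\nm{\ve^k}^2-wH_k\big).
\label{eq:lemma2}
\end{equation}

\noindent
\textbf{Theorem 1.} \textit{Let Assumptions 1 and 2 and~\eqref{eq:step} hold. Take any $\sigma\in(1-c,1)$, any integer $T\ge1$, and $P$ large enough that}
\begin{subequations}
\begin{align}
P\sigma^2&\ge\frac{4\alpha\ell^2}{1-\alpha L}+\frac4{\alpha M^2},\label{eq:P}\\
P\sigma\,\Ly(\vth^1)&\ge\max\{(r_m^0)^2,(r_m^1)^2\}\quad\text{for all }m.\label{eq:init}
\end{align}
\end{subequations}
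\textit{Suppose that the quantizer is fine enough that}
\begin{equation}
3\alpha M^2P\zeta^2(1+\sigma^{-T})\le2(\sigma-1+c).
\label{eq:fine}
\end{equation}
\begin{itemize}
\item[(a)] \textit{If the staleness is at most $T$, then for all $k\ge1$, all $m$ and all $1\le b\le\bmax$,}
\[
\nm{\varepsilon_b(\vg_m^k)}_\infty^2\le P\tau_b^2\sigma^k\,\Ly(\vth^1),
\qquad
\Ly(\vth^{k+1})\le\sigma^k\,\Ly(\vth^1).
\]
\item[(b)] \textit{With no assumption on staleness, both bounds hold with $\sigma^{\min\{k,T\}}$ in place of $\sigma^k$.}
\end{itemize}

The proofs are in Appendices~\ref{app:l2} and~\ref{app:thm}. They dispense with three parts of the original argument. The clients are not split by level or compared with a reference quantization. There are no Young parameters and no system of coefficient inequalities, because the choice of $w$ cancels the step $s_k$ exactly. Finally, the next innovation is bounded by reusing Lemma~1. This removes the second pass through the criterion, the detour through $\vth^*$, and the lower bound on $\alpha$ that came with them.

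The hypotheses can be met without restricting the selected levels. Condition~\eqref{eq:init} is empty for the exact start $\vq_m^0=\vg_m^1$, and holds for large $P$ whenever $\vth^1\ne\vth^*$. By~\eqref{eq:sizes}, condition~\eqref{eq:fine} holds for all large $\bmax$. For example, take the odd grid, the exact start, $\alpha L\le\frac12$ and $\sum_d\xi_d\le\frac18$. Then $\sigma=1-c/2$ and any $T\le1/c$ are admissible, with equality in~\eqref{eq:P}, as soon as $2^{\bmax}\ge64\,n(1+\alpha M\ell)/\sqrt c$.

The shorter proof also loses nothing in the constants.

\medskip\noindent
\textbf{Proposition 1.} \textit{Let $\ell=L$. Suppose that $\alpha$, $\{\xi_d\}$, $P$ and $\sigma<1$ satisfy the parameter conditions of~\cite[Appendix~A]{AQG}, read with the Euclidean constants $\eta_b$ in place of $\tau_b$. Then $\sigma>1-c$, and \eqref{eq:step}, \eqref{eq:P} and~\eqref{eq:fine} hold with the same $P$ and $\sigma$ for every $T$ with $\sigma^T\ge\frac12$. For any larger $T$ they hold with the same $P$ and a larger $\sigma<1$.}

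Appendix~\ref{app:compare} recalls those conditions and checks the implication. It is not used in the proof of Theorem~1.

\section{Examples}
\label{sec:examples}

The examples apply to both grids and to AQG without forced uploads. Let $\bmax\ge3$ and $\tau=\tau_\bmax$, and write $\vu_x=(1,1-x)$ for $0<x<\tau$.

\subsection{Performance of AQG with Unbounded Staleness}

\textbf{Proposition 2.} \textit{Let $n=M=2$, $\vq_1^0=\vq_2^0=0$ and}
\[
f_1(\vth)=\tfrac12\nm{\vth}^2-\langle\vu_{\tau/2},\vth\rangle,
\qquad f_2(\vth)=\langle\vu_x,\vth\rangle ,
\]
\textit{so that $L=\ell=\mu=1$. For any $\alpha$, $\{\xi_d\}$ and $\vth^1$, one of the values $x\in\{\tau/4,3\tau/4\}$ gives $\limsup_kF_k\ge\tau^2/32$. If $\vth^1=0$, then for both values the model never moves and $F_k=\tau^2/32$.}

\begin{proof}
Every level $b\ge2$ rounds $\vu_x$ to $(1,1)$, with error $(0,x)$. At $k=1$, test~$2$ of client~$2$ reads $2\ge3x^2$ and holds, so $\vq_2^1=(1,1)$. From then on its innovation is $(0,-x)$. Writing $\varepsilon=\varepsilon_\bmax(\vg_2^k)$, we have
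\[
\nm{(0,-x)+\varepsilon}^2\le2x^2+2\nm{\varepsilon}^2<3\big(x^2+\nm{\varepsilon}^2\big).
\]
Thus test~$1$ fails forever, and the iterates do not depend on $x$. The minimizers for the two values of $x$ are $(0,\pm\tau/4)$, and each iterate is at distance at least $\tau/4$ from one of them. This proves the first claim. If $\vth^1=0$, then $\vq_1^1=-(1,1)$ cancels $\vq_2^1$. The model stays at $0$, and client~$1$ is silenced in the same way.
\end{proof}

So \eqref{eq:goal} can fail however large $\bmax$ is. The parameter conditions of~\cite{AQG} do not prevent this. If $\vth^1=0$ and the first round is counted as the initialization, no positive level is ever selected, and those conditions ask nothing of the quantizer except that $\tau$ be small.

Next take $\vth^1=(1,0)$, for which \eqref{eq:init} holds when $P\sigma\ge4$. With the other parameters admissible and fixed, all conditions up to~\eqref{eq:fine} hold for large $\bmax$, so the staleness bound cannot be dropped from part~(a). Part~(b), with the largest $T$ allowed by~\eqref{eq:fine}, gives $\limsup_k\Ly(\vth^k)=O(\zeta^2)=O(4^{-\bmax})$. Since $\tau\ge2^{-\bmax}$, this order is attained.

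\subsection{Dependence on Dimension and Local Smoothness}

The precision has to depend on $n$. Let $M=1$, $f=\frac12\nm{\vth}^2$ and $\vq_1^0=\vth^1=\vz=(1,\tau/4,\dots,\tau/4)$, with $(n-1)\tau^2\ge6$. At level $\bmax$ the small coordinates of $\vz$ round to $0$ on the odd grid and to $\tau$ on the even grid. In both cases test~$1$ fails for every innovation that is a nonzero multiple of $\vz$. Hence $\vth^k=(1-(k-1)\alpha)\vz$ diverges.

The constant $P$ has to depend on the local losses. Let $f_{1,2}=(\frac14\pm\Lambda)\nm{\vth}^2$, with the exact start at $\vth^1=\vu_x$. Then $f$ does not depend on $\Lambda>0$, while $\nm{\varepsilon_\bmax(\vg_1^2)}_\infty=(\frac12+2\Lambda)\alpha x$ is unbounded.

\section{Conclusion}
\label{sec:conclusion}

Linear convergence of AQG follows from one bound on the error of a stored gradient, a standard descent inequality, and a short induction. Under bounded staleness this recovers the two inequalities of Mao \textit{et al.}, with no lower bound on the stepsize and no restriction on the selected levels. Without it, the guaranteed accuracy is of order $4^{-\bmax}$ and no better. Like the original theorem, the result does not address client dropouts or the experimental setting $\sum_d\xi_d=1$ of~\cite{AQG}.

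\appendix

\section{Mathematical Proof}
\label{app:proof}

\subsection{Proof of Lemma 1}
\label{app:l1}

Let $b$ be the selected level. Then $\nm{\ve_m^k}\le\eta_br_m^k$. This includes $b=0$, where $\ve_m^k=-\Delta_m^k$. If $b=\bmax$, then $\eta_b\le\zeta$ and we are done. Otherwise test $b+1$ fails. Its left side is $\nm{\Delta_m^k+\varepsilon_\bmax(\vg_m^k)}^2$, so \eqref{eq:quant} gives
\[
(1-\eta_\bmax)^2(r_m^k)^2\le\frac{H_k}{\alpha M^2}+3\eta_{\bmax-b}^2\big((r_m^k)^2+(r_m^t)^2\big).
\]
Multiply by $\alpha M^2\eta_b^2/(1-\eta_\bmax)^2$ and use~\eqref{eq:gz}. \qed

\subsection{Proof of Lemma 2}
\label{app:l2}

By~\eqref{eq:update}, $-\alpha\ve^k=(\vth^{k+1}-\vth^k)+\alpha\nabla f(\vth^k)$. Squaring this identity evaluates the inner product in the smoothness bound:
\[
F_{k+1}-F_k\le\langle\nabla f(\vth^k),\vth^{k+1}-\vth^k\rangle+\frac L2s_k
=\frac\alpha2\nm{\ve^k}^2-\frac\alpha2\nm{\nabla f(\vth^k)}^2-w\beta_1s_k .
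\]
Shifting the index in~\eqref{eq:V} gives $S_{k+1}-S_k=\beta_1s_k-H_k$. Add $w$ times this and apply Assumption~2:
\[
W_{k+1}\le W_k-\alpha\mu F_k-wH_k+\frac\alpha2\nm{\ve^k}^2 .
\]
By the definition of $c$, we have $H_k\ge2cS_k$ term by term, and so $\alpha\mu F_k+\frac12wH_k\ge cW_k$. \qed

\subsection{Proof of Theorem 1}
\label{app:thm}

Put $a_k=\sigma^k\Ly(\vth^1)$ in case~(a) and $a_k=\sigma^{\min\{k,T\}}\Ly(\vth^1)$ in case~(b). In both cases
\[
\sigma a_{k-1}\le a_k\le a_{k-1},\qquad a_{t(m,k)}\le\sigma^{-T}a_k .
\]
By~\eqref{eq:quant} and $\Ly(\vth^k)\le W_k$, it suffices to prove for all $k\ge1$ that
\begin{equation}
W_k\le a_{k-1},\qquad (r_m^j)^2\le Pa_j\quad\text{for all $m$ and $0\le j\le k$.}
\label{eq:ind}
\end{equation}
For $k=1$ this follows from $W_1=a_0$ and~\eqref{eq:init}. Assume it for $k$, and let $\delta=\sigma-1+c\in(0,\frac12)$. Lemma~1, $\gamma^2\le w$ and~\eqref{eq:fine} give
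\begin{equation}
\alpha M^2\nm{\ve_m^k}^2\le wH_k+2\delta a_{k-1}\quad\text{for all }m.
\label{eq:key}
\end{equation}
Since $\nm{\ve^k}\le M\max_m\nm{\ve_m^k}$, Lemma~2 yields
\[
W_{k+1}\le(1-c+\delta)a_{k-1}=\sigma a_{k-1}\le a_k .
\]
In particular $w\beta_1s_k\le W_{k+1}\le a_{k-1}$, that is, $s_k\le2\alpha a_{k-1}/(1-\alpha L)$. Also $wH_k\le wS_k\le W_k$, so the right side of~\eqref{eq:key} is at most $2a_{k-1}$. From $\Delta_m^{k+1}=(\vg_m^{k+1}-\vg_m^k)-\ve_m^k$ and~\eqref{eq:P},
\[
(r_m^{k+1})^2\le2\ell^2s_k+2\nm{\ve_m^k}^2
\le\Big(\frac{4\alpha\ell^2}{1-\alpha L}+\frac4{\alpha M^2}\Big)a_{k-1}
\le P\sigma^2a_{k-1}\le Pa_{k+1}.
\]
This proves~\eqref{eq:ind} for $k+1$. \qed

\section{Comparison of Parameter Conditions}
\label{app:compare}

We prove Proposition~1. Write $c'$ and $B$ for the constants of~\cite[Lemma~2]{AQG}. Dropping terms from their definitions gives
\[
c'\le\alpha\mu\Big(1-2\alpha L-4\sum_d\xi_d\Big),
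\qquad c'\le\min_d\frac{\xi_d}{2\alpha\beta_d},
\qquad B\ge\frac{3\alpha M}2 .
\]
The three conditions of~\cite[Appendix~A.3]{AQG} imply, for each selected level $0<b<\bmax$,
\[
BMP\big(4\eta_\bmax^2+\eta_b^2\big)\le\sigma-1+c',
\qquad \frac{24L^2}{\mu P}+18\eta_{\bmax-b}^2\le\sigma,
\qquad \alpha\ge\frac{\mu}{4L^2M^2}.
\]
If there is no such level, they hold without the terms involving $b$. Two misprints have been corrected here to agree with the computations in~\cite{AQG}: the sign of $\beta_{d+1}/\beta_d$ in the definition of $c'$, and a missing $P$ in the second condition. Let $\mathbb{B}$ consist of $0$, $\bmax$ and the selected levels.

The first condition gives $0<1-\sigma<c'\le c$. Hence $\alpha L+2\sum_d\xi_d<\frac12$. Moreover $c'\le\alpha L(1-2\alpha L)\le\frac18$, so $\sigma\ge\frac78$. Now \eqref{eq:P} follows from
\[
\frac{4\alpha L^2}{1-\alpha L}+\frac4{\alpha M^2}\le4L+\frac{16L^2}\mu\le\frac{24\sigma L^2}{\mu}\le P\sigma^2 .
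\]

Put $K=\alpha M^2P$ and $\delta'=\sigma-1+c'\le\frac18$. The last two conditions give $K\ge6$ and $\eta_{\bmax-b}^2\le\frac1{18}$, and the first gives $\frac32K(4\eta_\bmax^2+\eta_b^2)\le\delta'$. Thus $\eta_\bmax\le\frac1{16}$, and every $b\in\mathbb{B}$ satisfies
\[
\eta_b\le1,\qquad 6K\eta_b^2\eta_{\bmax-b}^2\le\delta' .
\]
Since $(1-\eta_\bmax)^{-2}\le\frac43$, we get $\gamma^2\le\frac43$, which implies~\eqref{eq:step}. We also get $9K\zeta^2\le2\delta'$, which implies~\eqref{eq:fine} when $\sigma^{-T}\le2$.

For arbitrary $T$, let $\sigma$ increase to $1$. Condition~\eqref{eq:P} is preserved, and the two sides of~\eqref{eq:fine} tend to $6K\zeta^2$ and $2c$. As $6K\zeta^2<2c$, condition~\eqref{eq:fine} holds for some $\sigma<1$. \qed

\end{document}
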